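Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# HOW FAR A CHANGE OF ONE SUPPLY TRAVELS IN BRUDNO'S DISTRIBUTION IN ORDER

**Abstract.** When one supply is slightly increased, Brudno's greedy algorithm changes its deliveries along a single chain of cells. We ask how short the chains can be made by choosing the order of the admissible cells. Let the table have $N$ rows and columns in all. For the worst set of cells, the best order, and the worst supplies and demands, the answer is $\sqrt N$ up to logarithmic factors. If the supplies and demands are fixed before a uniformly random order is drawn, then with high probability all chains have length $O(\log^3N/\log\log N)$, and length of order $\log^2N/\log\log N$ can occur.

**Statement of the problem.** In his account of the method of differential rents, Brudno [1] distributes the product over a numbered system of circled cells by a greedy algorithm, A2. His Lemma 2 holds for any numbering. It says that adding a small $\delta$ to one supply changes the deliveries by $+\delta,-\delta,+\delta,\dots$ along a chain of circles. The length of the chain is therefore the factor by which A2 magnifies an error in the data. With $N$ suppliers and consumers it can reach $N-1$. How far can it be reduced by renumbering the circles?

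Let $\Lambda(N)$ be the least number such that every system of circles in a table with $N$ rows and columns in all has a numbering whose chains, for all supplies and demands, have at most $\Lambda(N)$ circles. The systems need not be strikable. We prove (Theorems 1 and 2) that for large $N$

$$c\,\frac{\sqrt N}{\ln^4N}\le\Lambda(N)\le5\sqrt{N\ln N}.\tag{1}$$

Against data fixed in advance, a random numbering does far better: its chains are polylogarithmic on every system (Theorem 3). Theorem 4 shows that this bound is within a factor $O(\ln N)$ of the truth for uniformly random numberings. The exact powers of the logarithm remain open in both problems.

The lower bound in (1) is a statement about *induced* increasing paths in edge-ordered graphs. Increasing paths that need not be induced have been studied since Graham and Kleitman [2]; see [3, 4]. The closest result is that of De Silva, Molla, Pfender and Tait [5], who find such paths of length $N^{1/2-o(1)}$ in every ordering of a random graph of about the density used below. Those paths do not suffice here, because one early chord breaks a chain. A typical path of this length has $N^{1/2-o(1)}$ chords, and we must avoid them all.

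When all supplies and demands equal 1, A2 is greedy matching. For a random order its dependency paths have length $O(\ln^2N)$ by Blelloch, Fineman and Shun [6], and $O(\ln N)$ by Fischer and Noever [7]. Berger et al. [8] analyse a related random assignment rule on the full table, and also give a rule with polylogarithmic worst-case sensitivity that does not come from a fixed numbering. We borrow from [6] the division of time into doubling periods. The argument there needs all surviving degrees to fall, which fails when a large supplier can outlast its neighbours. Theorem 4 shows that the bound of [7] is in fact false for general data.

**Notation.** Rows and columns are called *lines*. A system of circles is regarded as a bipartite graph on the $N$ lines, and $u\sim v$ means that $u$ and $v$ cross at a circle. The *data* are the supplies $M_i>0$ and demands $A_k>0$. As in Lemma 2 of [1], their totals need not agree. The current remainders are $\mu_i$ and $\alpha_k$.

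The length of a path is its number of circles. A path is *increasing* if the numbers of its circles increase along it, and *induced* if only consecutive lines of it are adjacent. The letters $c,C$ denote positive absolute constants.

**Algorithm A2** [1]. *Take the circles in order. At the circle $(i,k)$ deliver $x_{ik}=\min(\mu_i,\alpha_k)$ and subtract this amount from both remainders.*

**Definition 1 (the forest of a distribution).** At first all lines are *live*. When A2 reaches a circle $(i,k)$ with both lines live, one of them is *closed*: the row if $\mu_i<\alpha_k$, and the column otherwise. The other line becomes its *parent*. The height of the resulting rooted forest is denoted by $H$.

A closed line has remainder zero, and a live column has a positive remainder. No circle already processed joins two live lines.

**Lemma 1.** *The chain of a row is the path from that row to its root. Moreover, for any two data vectors $y,y'$ the deliveries satisfy*

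$$\|x(y)-x(y')\|_1\le\|y-y'\|_1\int_0^1H\big(y+t(y'-y)\big)\,dt.\tag{2}$$

*Proof.* Increase the supply of the row by a small $\delta$ and compare the two runs. We show by induction that they close the same lines, and that their remainders differ at just one live line $v$: by $+\delta$ if $v$ is a row, and by $-\delta$ if it is a column.

Only a circle joining $v$ to a live line needs attention. There $\mu_i-\alpha_k$ is larger by $\delta$ in the second run, so for small $\delta$ the same line is closed. If $v$ survives, the delivery is unchanged. If $v$ is closed, the delivery changes by $\pm\delta$ and the discrepancy passes to the parent of $v$.

For (2), observe that the delivery between a line and its parent is a signed sum of the data of that line and its descendants. All other deliveries vanish, so each datum enters at most $H$ deliveries. A given sequence of closings is determined by linear inequalities in the data. Hence the segment from $y$ to $y'$ splits into finitely many intervals on which the forest is constant. Since $x$ is continuous, integration gives (2). ∎

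**Lemma 2.** *If a numbered system contains an induced increasing path of length $\ell$, then for some data it has a chain of length at least $\ell-1$.*

*Proof.* After dropping one line if necessary, the path $v_0v_1\dots$ begins with a row. Give $v_0$ the amount 1 and the other lines of the path the amount 2. Give the remaining lines positive amounts with total less than $1/2$.

The deliveries between the path and the remaining lines then total less than $1/2$. By induction, when the circle $v_{j-1}v_j$ is reached, the remainders of $v_{j-1}$ and $v_j$ differ from 1 and 2 respectively by signed sums of distinct such deliveries. So both lines are live, and $v_j$ becomes the parent of $v_{j-1}$. ∎

**One numbering for all data.** We first prove the upper bound in (1).

**Theorem 1.** *For any system with $N\ge2$ lines, a uniformly random numbering has, with probability at least $1-1/N$, the property that $H<5\sqrt{N\ln N}$ for all data.*

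*Proof.* Order the circles by independent times uniform in $[0,1]$. Call a path $v_0\dots v_\ell$ *eligible* if its times $t_1,\dots,t_\ell$ increase and every circle $v_{i-1}v_j$ with $j>i$ has time greater than $t_i$. Whatever the data, a path leading towards a root is eligible, because $v_{i-1}$ and $v_j$ are both live until time $t_i$.

Given $t_1<\dots<t_\ell$, a path is eligible with probability $\prod_{j=1}^\ell w_j(v_j)$, where

$$w_j(v)=\prod_{1\le i<j,\ v\sim v_{i-1}}(1-t_i).$$

We bound the sum of these products over all walks $v_0\dots v_\ell$. Put $a_j=\sum_{v\sim v_{j-1}}w_j(v)$. Then

$$\sum_vw_{j+1}(v)=\sum_vw_j(v)-t_ja_j,\qquad\sum_vw_1(v)=N.$$

Thus $\sum t_ja_j\le N$ along every walk, and by the inequality of the means $\prod a_j\le(N/\ell)^\ell\prod t_j^{-1}$. For fixed $v_0,\dots,v_{j-1}$ the ratios $w_j(v_j)/a_j$ sum to 1 over $v_j$. So the sum over all walks is at most $N(N/\ell)^\ell\prod t_j^{-1}$.

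Take $\ell=\lceil5\sqrt{N\ln N}\rceil$ and integrate over $N^{-3}\le t_1<\dots<t_\ell\le1$. The expected number of eligible paths with such times is at most

$$N\Big(\frac N\ell\Big)^\ell\frac{(3\ln N)^\ell}{\ell!}\le N\Big(\frac{3eN\ln N}{\ell^2}\Big)^\ell\le N3^{-\ell}\le N^{-4}.$$

There are at most $N^2/4$ circles, so some time is below $N^{-3}$ with probability at most $1/(4N)$. ∎

**Systems with no good numbering.** Let $n$ be large, and put

$$s=\lceil\ln n\rceil,\quad p=\frac1{100s\sqrt n},\quad W=\frac sp,\quad D=2000s^3,\quad L=\Big\lfloor\frac{np}{5D}\Big\rfloor.$$

For sets $S,T$ of lines, $e(S,T)$ denotes the number of pairs $(u,v)\in S\times T$ with $u\sim v$.

**Lemma 3.** *Circle the cells of an $n\times n$ table independently with probability $p$. With probability tending to 1:*

*a) every line contains between $np/2$ and $2np$ circles;*

*b) any two distinct lines have at most $s$ common neighbours;*

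*c) $e(S,T)\le2p|S||T|+2s(|S|+|T|)$ for all $S,T$.*

*Proof.* Part a) follows from Chernoff's bound. Two given lines violate b) with probability at most $(np^2)^s=o(n^{-2})$.

For c), first let $S$ consist of rows and $T$ of columns, both nonempty. Since $\mathbf E\exp e(S,T)\le\exp(2p|S||T|)$, the inequality fails with probability at most $n^{-2(|S|+|T|)}$. The sum of these probabilities tends to 0. For general $S,T$, split each into rows and columns and add two such inequalities. ∎

Until the end of the proof of Theorem 2, fix a system satisfying a)–c) and an **arbitrary** numbering of it.

**Definition 2 (diffuse weights).** A nonnegative function on the lines is *diffuse* if its sum is at most 1 and its values are at most $1/W$.

For diffuse $\nu,\nu'$ we have

$$\sum_{u\sim v}\nu(u)\nu'(v)\le2p+\frac{4s}W=6p.\tag{3}$$

To see this, form independent random sets $S,T$ that contain each line $v$ with probabilities $W\nu(v)$ and $W\nu'(v)$, and take expectations in c).

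**Definition 3 (the free walk).** We use a standard peeling, akin to the height tables of [3]. Let $E_0$ be the set of all circles. Obtain $E_{j+1}$ from $E_j$ by deleting, in every line simultaneously, its $D$ last circles of $E_j$ (all of them if there are fewer). Each round deletes at most $2nD$ circles and $|E_0|\ge n^2p/2$, so $E_L\ne\varnothing$.

A *state of level* $j\le L$ is a pair $(v,j)$ such that the line $v$ contains a circle of $E_j$. There are at most $n^2$ states. From $(v,j)$ with $j\ge1$, the *free walk* chooses uniformly one of the $D$ last circles $vw$ of $E_{j-1}$ in $v$ and moves to $(w,j-1)$.

These $D$ circles exist, and they come after every circle of $E_j$ in $v$. Hence the walk uses circles in increasing order.

**Lemma 4.** *Let $v_0,v_1,\dots,v_r$, with $r\ge s$, be a free walk from any state of level at least $r$. If $|S|\le W$, then $\mathbf P(v_r\in S)\le10s^2/D$.*

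*Proof.* Put $S_0=S$, and let $S_{i+1}$ consist of the lines with at least $10s$ neighbours in $S_i$. If $|S_i|\le W$, then c) gives

$$10s|S_{i+1}|\le2s|S_{i+1}|+2s(|S_{i+1}|+|S_i|),$$

so $|S_{i+1}|\le|S_i|/3$. Since $W<3^s$, the set $S_s$ is empty. It remains to add, for $0\le i<s$, the inequalities

$$\mathbf P(v_{r-i}\in S_i)\le\mathbf P(v_{r-i-1}\in S_{i+1})+10s/D.\qquad∎$$

**Definition 4 (light paths).** Let $z$ be a state of level at least $2s$, and let $s<r\le2s$. A line is *heavy for* $(z,r)$ if the free walk from $z$ is on it after $r$ steps with probability greater than $1/W$. Let $\nu_{z,r}$ be the distribution after $r$ steps with the heavy lines deleted. It is diffuse. Put

$$\sigma_z(u)=\sum_{s<r\le2s}\ \sum_{v\sim u}\nu_{z,r}(v).$$

For a sequence $P$ of lines, let $\sigma_z(P)$ be the sum of $\sigma_z$ over $P$. We call $P$ *light* if $\sigma_z(P)\le1/200$ for every such $z$.

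Lightness keeps the neighbours of a path out of the way of every later walk, wherever that walk may start. By a), $\sigma_z(u)\le s\cdot2np/W=2np^2$. So any $s$ lines contribute at most

$$\beta=2snp^2=\frac1{5000s}.\tag{4}$$

**Theorem 2.** *For large $n$, every numbering of a system satisfying a)–c) contains an induced increasing path of length at least $c\sqrt n/\ln^4n$. Consequently the lower bound in (1) holds.*

*Proof.* Starting from a state of level $L$, we grow the path by *blocks* of $s$ steps, aiming at $B=\lfloor L/s\rfloor-1$ blocks. Let $P_b$ be the walk after $b$ blocks and $z_b$ its final state. For $b<B$, the level of $z_b$ is at least $2s$.

**1°. Looking ahead.** Call a continuation $v_1,\dots,v_{2s}$ of $P_b$ *spoilt* if some $v_r$ with $s<r\le2s$ is heavy for $(z_b,r)$ or is adjacent to a line of $P_b$. For each $r$ at most $W$ lines are heavy. By Lemma 4, if $P_b$ is light, a free continuation is spoilt with probability at most

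$$10s^3/D+\sigma_{z_b}(P_b)\le1/100.\tag{5}$$

**2°. Admissible blocks.** Given $P_b$, call block $b+1$ *admissible* if:

1) none of its lines is adjacent to any of the $2s$ lines preceding it on the walk, apart from its immediate predecessor;

2) when $b\ge1$, blocks $b$ and $b+1$ together form an unspoilt continuation of $P_{b-1}$;

3) block $b+1$ followed by a free block forms a spoilt continuation of $P_b$ with probability at most $1/10$.

A walk made of admissible blocks is an induced path. Indeed, 1) and 2) exclude adjacency between nonconsecutive positions. A repetition $v_i=v_j$ with $i<j$ would either use one circle twice (if $j=i+2$) or give the forbidden adjacency $v_i\sim v_{j-1}$.

Suppose $P_b$ is light and made of admissible blocks, and take block $b+1$ free. As long as 1) has not failed, the same argument shows that the current line differs from the $2s-1$ lines before it. By b), at most $2s^2$ of its $D$ possible steps violate 1). So 1) fails with probability at most $2s^3/D=1/1000$.

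Condition 2) fails with probability at most $1/10$, by condition 3) for the previous block. Condition 3) fails with probability at most $1/10$, by (5) and Markov's inequality. Thus a free block is admissible with probability at least $1/2$.

**3°. The construction.** By (4), $P_0$ is light. While the path is light and $b<B$, draw the next block from the free walk conditioned on being admissible. Otherwise stop.

**4°. The path stays light.** Fix a state $z$ of level at least $2s$. Let $Z_b$ be the sum of $\sigma_z$ over the $s$ lines of block $b$, with $Z_b=0$ if that block is never drawn. By (4), $0\le Z_b\le\beta$.

Let $b\ge2$, and condition on the construction through block $b-2$. Any particular pair of next blocks has at most four times its free probability, and only unspoilt pairs occur. Hence, for $s<r\le2s$, the $r$-th line of the pair equals a given line $u$ with probability at most $4\nu_{z_{b-2},r}(u)$. Applying (3) to each of the $s^2$ pairs of indices shows that the conditional mean of $Z_b$ is at most $24s^2p$.

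Since $e^t\le1+2t$ on $[0,1]$, the conditional mean of $\exp(Z_b/\beta)$ is at most $\exp(48s^2p/\beta)$. Multiplying over even $b$ and using Markov's inequality,

$$\mathbf P\Big(\sum_{b\ \mathrm{even}}Z_b>48s^2pB+3s\beta\Big)\le e^{-3s}\le n^{-3}.$$

The same holds for odd $b\ge3$. There are at most $n^2$ states, so with positive probability neither event occurs for any $z$. Adding the initial line and the first block, the whole path $P$ then satisfies, for every $z$,

$$\sigma_z(P)\le2\beta+96s^2pB+6s\beta=0.0012+o(1)<1/200.$$

Here we used $s^2pB\le snp^2/(5D)\to0$.

In this outcome the construction does not stop early. It yields an induced increasing path of length $Bs\ge L-2s\ge c\sqrt n/\ln^4n$. Lemmas 2 and 3, with $n=\lfloor N/2\rfloor$ and an empty line added if necessary, give the lower bound in (1). ∎

Every induced increasing path is eligible, and the count in Theorem 1 does not use bipartiteness. So the bounds (1) also hold for the greatest length of an induced increasing path that an $N$-vertex graph can force in all of its edge orderings.

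**A random numbering for fixed data.** Now let the data be chosen before the numbering. We order the circles by independent exponential times of mean 1. Put a token on each line, and whenever a line is closed, move its tokens to its parent. Then $H$ is the greatest number of moves made by a token.

**Theorem 3.** *Let $N$ be large, and fix any system with $N$ lines and any data. For a uniformly random numbering, with probability at least $1-N^{-3}$,*

$$H\le C\ln^3N/\ln\ln N.$$

*Consequently, for any two fixed data vectors,*

$$\mathbf E\|x(y)-x(y')\|_1\le C\,\frac{\ln^3N}{\ln\ln N}\,\|y-y'\|_1.$$

*Proof.* Put $\lambda=\ln N$, $\tau_0=0$, and $\tau_j=2^j/N$ for $j\ge1$. Except with probability $N^{-4}$, all times are below $6\lambda$. So we need consider only $O(\lambda)$ periods $(\tau_j,\tau_{j+1}]$.

**1°. Ranking the live lines.** Let $j\ge1$. The probability that some set $U$ of lines spans more than $6\lambda|U|/\tau_j$ circles, none of them processed by time $\tau_j$, is at most $\sum_{u\ge1}N^uN^{-6u}\le2N^{-5}$.

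Otherwise, every nonempty set of lines live at $\tau_j$ contains a line with at most $d=12\lambda/\tau_j$ neighbours in the set. Removing such lines one at a time, we rank the live lines so that each has at most $d$ neighbours of higher rank. For $j=0$ take any ranking and $d=N$. In both cases $d(\tau_{j+1}-\tau_j)\le12\lambda$.

Condition on a history up to $\tau_j$ for which this ranking exists. The remaining waiting times of the circles between live lines are independent and exponential.

**2°. Moves up.** During the period, a token moves to a line of higher rank at rate at most $d$. The number of such moves is dominated by a Poisson variable of mean $12\lambda$. It exceeds $26\lambda$ with probability at most $e^{12(e-1)\lambda-26\lambda}\le N^{-5}$.

**3°. Moves down.** Cut the period into $K=\lceil12\lambda\rceil$ equal intervals, each of length at most $1/d$. Counting from the lower end, there are at most $Nd^\ell$ paths of length $\ell$ along which the rank falls. The times of one such path lie in a given interval and increase with probability at most $d^{-\ell}/\ell!$. For $\ell=\lceil7\lambda/\ln\lambda\rceil$, the probability that this happens for some path and some interval is at most $KN/\ell!\le N^{-5}$.

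**4°. Summation.** Over all periods and tokens, the exceptional events have total probability $O(\lambda N^{-4})\le N^{-3}$. Outside them, the upward moves and the ends of the intervals divide a token's downward moves in one period into at most $26\lambda+K$ runs, each shorter than $\ell$. This gives $O(\lambda^2/\ln\lambda)$ moves per period and $O(\lambda^3/\ln\lambda)$ in all.

Since $H<N$ always, the same bound holds for $\mathbf EH$. The second assertion now follows from (2). ∎

**Theorem 4.** *For large $N$ there are a system with $N$ lines, data and a row such that, for a uniformly random numbering, the chain of that row has length at least $c\ln^2N/\ln\ln N$ with probability tending to 1.*

*Proof.* We use many small consumers to exhaust each supplier at a nearly prescribed time.

**1°. The system.** Put

$$h=\lfloor\tfrac19\ln N\rfloor,\quad\rho=\frac{4\ln h}h,\quad K=\lfloor h/\rho\rfloor,\quad Q=\lceil e^{7h}\rceil,$$

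$$T_g=e^{-h}(1+\rho)^g,\quad T_g^\pm=T_g(1\pm1/h),\quad b_g=\lceil h/T_g\rceil.$$

For $1\le g\le K$ we have $e^{-h}\le T_g\le1$ and

$$T_{g+1}^--T_g^+\ge T_g(4\ln h-3)/h>0.\tag{6}$$

Take groups of rows $R_1,\dots,R_{K+1}$ with $|R_1|=1$ and $|R_{g+1}|=b_g-1$. For $g\le K$, each row of $R_g$ *owns* $Q$ columns, said to be of *stage* $g$. Such a column has $b_g$ circles: one in its owner and one in every row of $R_{g+1}$. There are fewer than $e^{9h}\le N$ lines, and we add empty lines to reach $N$.

Give the columns of stage $g$ demand $\varepsilon_g$, where $\varepsilon_1=1$ and $\varepsilon_g/2$ exceeds the total demand of stage $g-1$. Give each row of $R_g$, $g\le K$, the supply $(q_g+\frac12)\varepsilon_g$, where

$$q_g=\lfloor QF_g(T_g)\rfloor,\qquad F_g(t)=(1-e^{-b_gt})/b_g.$$

Each row of $R_{K+1}$ receives more than the total demand.

**2°. When the rows close.** For $i\in R_g$, $g\le K$, let $X_i(t)$ count the columns owned by $i$ whose earliest circle lies in row $i$ and has time at most $t$. This variable is binomial with parameters $Q$ and $F_g(t)$. For large $h$,

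$$|F_g(T_g^\pm)-F_g(T_g)|\ge\frac{T_g}h\,e^{-b_gT_g^+}\ge e^{-3h}.$$

By Hoeffding's inequality, except with probability at most $2N\exp(-e^h/2)$, every such row satisfies $X_i(T_g^-)\le q_g<X_i(T_g^+)$. Then $X_i$ reaches $q_g+1$ at a time $\theta_i\in(T_g^-,T_g^+]$, through some column $k(i)$. For $i\in R_{K+1}$ put $\theta_i=\infty$.

We claim that on this event row $i$ closes every live column it meets before $\theta_i$, and that for $g\le K$ it is itself closed at $\theta_i$ with parent $k(i)$. This is clear for $R_{K+1}$, and we proceed downwards in $g$.

By (6) and the inductive hypothesis, a column of stage $g$ whose earliest circle lies in $R_{g+1}$ and comes before $\theta_i$ is closed at that circle. So up to $\theta_i$, the only owned columns that $i$ meets live are those counted by $X_i$, and each still has its full demand $\varepsilon_g$. All columns of stage $g-1$ together demand less than $\varepsilon_g/2$. The supply of $i$ therefore covers these and the first $q_g$ owned columns, but not the next one. This proves the claim.

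**3°. The chain.** Let $i_1$ be the row of $R_1$, and let $i_{g+1}\in R_{g+1}$ be the row containing the second circle, in time, of the column $k(i_g)$. The row $i_g$ depends only on the times in columns of earlier stages. By lack of memory, the delay between the first and second circles of $k(i_g)$ is exponential with rate $b_g-1\ge(h-1)/T_g$. By (6), this delay exceeds $T_{g+1}^--T_g^+$ with probability at most $h^{-3}$.

Since $Kh^{-3}\to0$, with probability tending to 1 the event of 2° holds and no delay is this long. Then $i_{g+1}$ is the parent of $k(i_g)$ for every $g$. The chain $i_1,k(i_1),i_2,\dots,i_{K+1}$ has length $2K\ge c\ln^2N/\ln\ln N$. ∎

**Example.** Take supplies $1+\delta,\,2,\,2$ with $0<\delta<1$, demands $2,2,2$, and the five circles of Table 1. Both numberings shown there deliver the whole supply. The chain of the first row has length 5 under numbering I and length 1 under numbering II.

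Table 1

| Circle | (1,1) | (2,1) | (2,2) | (3,2) | (3,3) |
|---|---|---|---|---|---|
| Numbering I | 1 | 2 | 3 | 4 | 5 |
| Delivery | $1+\delta$ | $1-\delta$ | $1+\delta$ | $1-\delta$ | $1+\delta$ |
| Numbering II | 1 | 4 | 2 | 5 | 3 |
| Delivery | $1+\delta$ | 0 | 2 | 0 | 2 |

**References**

1. A. L. Brudno, Lur'e's method of differential rents for determining the optimum transportation plan, *Dokl. Akad. Nauk SSSR* **131**, No. 6, 1238–1241 (1960).
2. R. L. Graham, D. J. Kleitman, Increasing paths in edge ordered graphs, *Period. Math. Hungar.* **3** (1973).
3. K. G. Milans, Monotone paths in dense edge-ordered graphs, *J. Combin.* **8** (2017).
4. M. Bucić, M. Kwan, A. Pokrovskiy, B. Sudakov, T. Tran, A. Z. Wagner, Nearly-linear monotone paths in edge-ordered graphs, *Israel J. Math.* **238** (2020).
5. J. De Silva, T. Molla, F. Pfender, M. Tait, Increasing paths in edge-ordered graphs: the hypercube and random graph, *Electron. J. Combin.* **23**, No. 2 (2016).
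6. G. E. Blelloch, J. T. Fineman, J. Shun, Greedy sequential maximal independent set and matching are parallel on average, *Proc. SPAA* (2012).
7. M. Fischer, A. Noever, Tight analysis of parallel randomized greedy MIS, arXiv:1707.05124.
8. A. Berger, W. Kuszmaul, A. Polak, J. Tidor, N. Wein, Memoryless worker-task assignment with polylogarithmic switching cost, arXiv:2008.10709.
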